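# The Inverse Power Method for the Normalized 1-Laplacian: An Exponential Lower Bound and a Strongly Polynomial Modification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-spectral clustering a given cut is improved by the inverse power method of Hein and Bühler, which converges to an eigenvector of the graph 1-Laplacian. Adapting the method to the normalized Cheeger cut is usually considered routine. In this paper we show that the normalized method can need $2^{\Omega(n)}$ iterations on a graph with $n$ vertices, and superpolynomially many in the bit length of the graph, just to come within a factor two of its own limit. This happens for the recommended spectral initialization and for every $p$-norm with $1<p<\infty$ in the inner problem. The eigenproblem is not the cause. We derive a modification which finds an exact eigenvector, at least as good as any given cut, with fewer than $8n^2$ minimum cut computations for arbitrary weights.

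## 1 Introduction

The second eigenvalue of the graph 1-Laplacian equals the optimal Cheeger cut and is therefore hard to compute. The inverse power method (IPM) of Hein and Bühler [7] aims at less: given a cut, it finds some nonconstant eigenvector whose cut is no worse. The method is stated in [7] for the ratio Cheeger cut, with the remark that it carries over to the normalized case. There the vertices are weighted by their degrees, and these can lie on very different scales. In this paper we ask whether such weights can slow the method down, and if so, whether the fault lies with the method or with the problem it solves.

Our first result is that the normalized IPM is not a polynomial-time algorithm. We construct graphs on which the decreasing eigenvalue estimate drives a counter, so that the iterates run through $2^{\Omega(n)}$ cuts before their value drops by a factor two. The weights of these graphs are very large. In terms of the total bit length $L$ we obtain $L^{\Omega(\log L)}$ iterations, and we show that runs with the symmetry we use change their partition at most $L^{O(\log L)}$ times. Earlier analyses of the IPM and its relatives establish descent, convergence of subsequences or, for some variants, finite termination [2, 4, 8, 9, 10, 12]. We know of no previous superpolynomial lower bound.

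Our second result is that the guarantee of the IPM can be achieved in strongly polynomial time. The cuts at which the IPM stops are exactly those which the flow method of Andersen and Lang [1] cannot improve. One call of their method takes polynomial time, see also [5], but this does not bound the number of calls needed to reach such a cut. For the swap neighborhood, finding a locally optimal bisection of a weighted graph is even PLS-complete [11]. We show that here $O(n^2)$ minimum cuts suffice.

## 2 The inverse power method for the normalized 1-Laplacian

Consider a connected graph with vertex set $V$, $|V|=n$, weights $w_{ij}\ge0$ and degrees $d_i=\sum_jw_{ij}$. With $\operatorname{vol}(C)=\sum_{i\in C}d_i$ and $\operatorname{cut}(C)=\sum_{i\in C,j\notin C}w_{ij}$, the normalized Cheeger cut is
$$\operatorname{NCC}(C)=\frac{\operatorname{cut}(C)}{\min\{\operatorname{vol}(C),\operatorname{vol}(\overline C)\}}.$$
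The associated eigenproblem is $0\in\partial R(f)-\lambda\,\partial S(f)$, where
$$R(f)=\tfrac12\sum_{i,j}w_{ij}|f_i-f_j|,\qquad S(f)=\sum_id_i|f_i|.$$
Algorithm 1 is Algorithm 3 of [7] with volumes in place of cardinalities, see also [4]. Medians are weighted by the degrees.

> **Algorithm 1** (normalized IPM)
>
> **Initialization:** nonconstant $f^0$ with median zero. For $k=0,1,\dots$:
> 1. Set $\lambda^k=R(f^k)/S(f^k)$.
> 2. Set $v^k_i=d_i\operatorname{sign}(f^k_i)$ if $f_i^k\ne0$, and $v^k_i=-d_i\frac{\operatorname{vol}\{f^k>0\}-\operatorname{vol}\{f^k<0\}}{\operatorname{vol}\{f^k=0\}}$ otherwise.
> 3. Solve the inner problem $g^{k+1}=\arg\min_{\|g\|\le1}R(g)-\lambda^k\langle g,v^k\rangle$. Terminate if the optimal value is zero.
> 4. Set $f^{k+1}=g^{k+1}-\operatorname{median}(g^{k+1})$.

The Euclidean norm is used in [7]. We allow every norm $\|g\|=(\sum_i\nu_i|g_i|^p)^{1/p}$ with $1<p<\infty$ and $\nu=\mathbf 1$ or $\nu=d$. If the median is not unique, its choice affects neither $\lambda^{k+1}$ nor $v^{k+1}$. After termination we continue the sequences as constant. By the descent argument of [7], $\lambda^k$ decreases to a limit $\lambda^*$.

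## 3 A lower bound for the number of iterations

By the *spectral cut* we mean the partition obtained by optimal thresholding of the second eigenvector of the normalized (random walk) graph Laplacian.

**Theorem 3.1.** *Let $m\ge3$ be odd and $D\ge1$. There is a connected graph without loops, with at most $66mD$ vertices and integer weights of $O(4^D\log(mD))$ bits, whose spectral cut $(C,\overline C)$ is unique and which has the following property. If Algorithm 1 is started at $\mathbf 1_C$, with any of the above norms, then for all $k\le m^D$ we have $\lambda^k>2\lambda^*$, and every partition obtained by thresholding $f^k$ has $\operatorname{NCC}>2\lambda^*$.*

For $m=3$ this gives $2^{\Omega(n)}$ iterations. For $m=2^D+1$ the graph has bit length $L=2^{\Theta(D)}$, and we get $2^{D^2}=L^{\Omega(\log L)}$ iterations. A stopping criterion which ends the run earlier returns a cut more than twice as large as the limit.

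The proof uses some standard devices: the double cover of a signed graph [13], the fact that level sets of total variation minimizers are minimum cuts [3], a nested twisted-ring counter, and a hierarchy of weights in which heavy vertices control light ones, as in [11]. The difficulty is that the inner problem is solved globally, so that a chain of dependent moves normally collapses into one iteration. We prevent this by letting each move become profitable only after the previous one has lowered $\lambda^k$.

### 3.1 Reduction to sign patterns

Let $U$ be a finite set of *sites* with masses $\mu_i>0$, and write $\|x\|_\mu=\sum_i\mu_i|x_i|$. An *energy* $E:\mathbb R^U\to\mathbb R$ is a nonnegative combination of terms $|x_i-x_j|$, $|x_i+x_j|$ and $|x_i|$. This includes $\max\{|x_i|,|x_j|\}=\frac12|x_i-x_j|+\frac12|x_i+x_j|$.

We turn $E$ into a graph on $U\times\{+,-\}$ by inserting the following edges of weight $w$:

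- for a term $w|x_i-x_j|$, the two edges from $(i,\pm)$ to $(j,\pm)$;
- for a term $w|x_i+x_j|$, the two edges from $(i,\pm)$ to $(j,\mp)$;
- for a term $w|x_i|$, the edge from $(i,+)$ to $(i,-)$.

We then take two copies of this graph and join the two copies of $(i,\pm)$ by an edge which raises their degree to $M\mu_i$. The constant $M$ is chosen so large that this edge has weight at least $\mu_i$.

A vector $f$ is *odd* if $f(i,\pm)=\pm x_i$ in both copies. Then $R(f)=4E(x)$ and $S(f)=4M\|x\|_\mu$. In Sections 3.1–3.3 we omit the common factor $1/M$ from all eigenvalues and Cheeger cuts. Let $T=\{-1,0,1\}^U$ and $\operatorname{sign}(0)=0$, and for $s\in T$ define
$$\Phi_{s,\lambda}(x)=E(x)-\lambda\sum_i\mu_is_ix_i .$$

**Lemma 3.1.** *If $f^0$ is odd, then all $f^k$ are odd when zero is chosen as median. Let $x^k$ be the corresponding vectors and $s^k=\operatorname{sign}(x^k)$.*

*(a) The pattern $s^{k+1}$ minimizes $\Phi_{s^k,\lambda^k}$ on $T$, and the minimal value tends to zero as $k\to\infty$.*

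*(b) If $\Phi_{s^k,\lambda}\ge0$ on $T$, then $\lambda^k\ge\lambda$ and all partitions obtained by thresholding $f^k$ have $\operatorname{NCC}\ge\lambda$.*

**Proof.** If the inner problem has negative value, its minimizer is unique because the ball is strictly convex. It therefore inherits the symmetries of $v^k$ and is odd.

(a) Write $\Phi=\Phi_{s^k,\lambda^k}$. The optimality condition gives $\xi\in\partial\Phi(x^{k+1})$ with $\xi_i=-|\xi_i|s_i^{k+1}$, where $\xi=0$ in case of termination. As the sign function is odd and monotone, $\partial\Phi(x^{k+1})\subseteq\partial\Phi(s^{k+1})$ holds term by term. Thus for $x\in T$,
$$\Phi(x)-\Phi(s^{k+1})\ge\langle\xi,x-s^{k+1}\rangle=\sum_i(|\xi_i|+\xi_ix_i)\ge0.$$
Moreover, $\Phi(x^{k+1})\ge(\lambda^{k+1}-\lambda^k)\|x^{k+1}\|_\mu\to0$, and the ball contains a fixed multiple of $T$.

(b) By symmetry it suffices to consider thresholds $t\ge0$. Let $x^{(t)}_i=s^k_i$ if $|x^k_i|>t$, and $x^{(t)}_i=0$ otherwise. If the set $\{f^k>t\}$ is nonempty, it has $\operatorname{NCC}=E(x^{(t)})/\|x^{(t)}\|_\mu\ge\lambda$. Integrating numerator and denominator over $t$ yields $E(x^k)\ge\lambda\|x^k\|_\mu$. ∎

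### 3.2 Construction of the counter

Let $K$ be a sufficiently large absolute integer constant, and put
$$q=3m,\qquad \delta=\frac1{KmD},\qquad \tau_0=\frac12,\qquad\tau_j=\delta^{4^j}\quad(1\le j\le D),\qquad\epsilon=\tau_D^4 .$$

**Sites.** Level $0$ consists of one *switch* $z$. Level $j\in\{1,\dots,D\}$ consists of $q$ switches in the order
$$a_{j,1},b_{j,1},c_{j,1},\ \dots,\ a_{j,m},b_{j,m},c_{j,m},$$
and of *sensors* $\omega_{j,2},\dots,\omega_{j,m}$. A switch $y$ of level $j$ has mass $\mu_y=\frac23\tau_j$. Until Section 3.3 the sensors have mass zero. Finally there is a *root* $o$, whose mass makes the total mass equal to one.

For a switch $y$ of level $j\geq1$, let $\rho_y\in\{1,\dots,q\}$ be its position counted from the end of the level, and let $\rho_z=0$. Put $\eta_y=\tau_D/8$ if $y=z$ or $y$ is of type $a$, and $\eta_y=\tau_j/8$ otherwise.

Informally, a switch of type $a$ detects that all lighter levels have finished. The following switch of type $b$ adjusts their thresholds through the sensors, and the switch of type $c$ restarts the next level in the opposite direction.

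**Energy.** Writing the name of a site for its coordinate, we let $E$ be the sum of the following terms.

- **(E1)** $\frac13\max\{|z|,|o|\}$, and $\delta\max\{|y|,|o|\}$ for every site $y\ne o,z$.
- **(E2)** For each switch $y$ of level $j$, the term $\frac34\mu_y|y-o|$ if $j\le1$, and $\frac34\mu_y\sum_{i=1}^m|y+(-1)^ic_{j-1,i}|$ if $j\ge2$.
- **(E3)** For each switch $y$ of level $j$,
$$\mu_y\big(\tfrac14+\rho_y\tau_j+2\eta_y\big)|y|+3\mu_y\sum_{1\le l<j}\sum_{i=2}^m\tau_l\max\{|y|,|\omega_{l,i}|\}.$$
- **(E4)** For each sensor $\omega=\omega_{j,i}$,
$$\tau_j^3\big(|\omega|+|\omega-b_{j,1}|+|\omega-b_{j,i}|+\tfrac12|b_{j,1}+b_{j,i}|\big).$$
- **(E5)** $\kappa|o|$, where $\kappa$ is fixed below.

The sensor $\omega_{j,i}$ is *correct* if it equals the middle one of the numbers $0,b_{j,1},b_{j,i}$. Let $T_1=\{x\in T\mid x_o=1\}$. For $x\in T_1$, let $e_l$ be the number of vanishing sensors of level $l$. We define the *direction* of level $j$ and the *threshold* of a switch $y$ of level $j$ by
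$$\pi_0=\pi_1=1,\qquad\pi_j=\sum_{i=1}^m(-1)^{i-1}c_{j-1,i},\qquad\sigma_y=1+\rho_y\tau_j+2\eta_y+3\sum_{1\le l<j}\tau_le_l .$$
Note that $1\le\sigma_y\le1.01$.

**States.** For $r\in\{0,\dots,q\}^D$ we define $s(r)\in T_1$ level by level. We set $z=-1$. On level $j$ the last $r_j$ switches equal $-\pi_j$, the others equal $\pi_j$, and the sensors are correct. If $i$ switches of type $c$ equal $\pi_j$, then $\pi_{j+1}=(-1)^{i+1}\pi_j$, as $m$ is odd. Hence all directions are $\pm1$.

On these patterns all terms except (E2) are constant. For (E4) this holds because the bracket equals $2$ whether or not the two switches agree. In (E2) a switch of level $j$ pays $\frac32\mu_y=\tau_j$ for disagreeing with its direction. Thus we can choose $\kappa$ such that
$$E(s(r))=\Lambda(r):=1+\sum_{j=1}^D\tau_jr_j\qquad\text{for all }r.$$
The terms containing $z$ contribute $\frac{11}{12}+O(1/K)$, and the remaining terms of (E1)–(E4) contribute $O(1/K)$. So $\kappa=\frac1{12}+O(1/K)>0$.

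The counter starts at $r^0=(q,0,\dots,0)$. For $r\ne0$, let $j$ be the last index with $r_j>0$, and call the switch $\alpha$ of level $j$ with $\rho_\alpha=r_j$ *active*. The successor $r'$ is obtained by lowering $r_j$ by one and, if $\alpha$ is of type $c$ and $j<D$, setting $r_{j+1}=q$. In the latter case $\pi_{j+1}$ changes sign. Hence $\alpha$ is always the only switch in which $s(r)$ and $s(r')$ differ.

A *state* is a vector reached in this way. By induction, in a nonzero state every $r_l$ with $l<j$ is a multiple of three and smaller than $q$. Therefore
$$3e_l=r_l\quad\text{in }s(r),\qquad 1\le l<j. \tag{1}$$
Level $j$ is traversed $m^{j-1}$ times. So the counter passes through more than $m^D$ nonzero states before it reaches $r=0$.

We call $x\in T_1$ a *near-minimizer* if $\Phi_{s,\lambda}(x)\le\min_{T_1}\Phi_{s,\lambda}+3\epsilon$.

**Lemma 3.2.** *Let $\lambda\geq0$ and let $x$ be a near-minimizer. Then all sensors are correct. Let $y$ be a switch of level $j$, and suppose that in $x$ we have $\pi:=\pi_j\in\{-1,0,1\}$ and at most one switch of level $j-1$ vanishes.*

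*(a) If $\pi\ne0$ and $s_y\in\{0,\pi\}$, then $x_y=\pi$.*

*(b) Let $s_y\notin\{0,\pi\}$. Then $x_y\ne-s_y$ if $\lambda\ge1$, $x_y=s_y$ if $\lambda\ge\sigma_y+\eta_y$, and $x_y\ne s_y$ if $\lambda\le\sigma_y-\eta_y$.*

**Proof.** Correcting a sensor of level $l$ gains at least $\tau_l^3$ in (E4) and loses at most $4q\tau_l^5$ in (E3). The net gain exceeds $3\epsilon$, which proves the first claim.

Now we vary only $t=x_y$. The terms (E2) and (E3) belonging to $y$ and the linear term add up to a constant plus $\mu_yh(t)$, where
$$h(t)=\big(\sigma_y-\tfrac34|\pi|\big)|t|-\tfrac34\pi t-\lambda s_yt.$$
The only other nonconstant terms are (E4) for type $b$, and (E2) of level $j+1$ for type $c$. They vary by at most $3m\tau_j^3$. For type $a$ and for $z$ there are no such terms. In every case their variation plus $3\epsilon$ is less than $\mu_y\eta_y$, so that $h(x_y)<\min h+\eta_y$.

We have $h(0)=0$. In case (a), $h(\pi)\le\sigma_y-\frac32\le-0.49$ and $h(-\pi)\ge1$. In case (b), $h(s_y)=\sigma_y-\lambda$ and $h(-s_y)\ge\lambda-\frac12$. The claims follow. ∎

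We say that $s\in T_1$ *is in state* $r\neq0$ if its switches agree with those of $s(r)$, except that the active switch may be zero.

**Lemma 3.3.** *Let $s$ be in state $r\ne0$, with active switch $\alpha$ of level $j$, and put $\underline\lambda=\Lambda(r)-\tau_j/2$.*

*(a) For $\lambda\geq\underline\lambda$, every near-minimizer $x$ of $\Phi_{s,\lambda}$ is in state $r$ if $s_\alpha\ne0$, and equals $s(r')$ if $s_\alpha=0$.*

*(b) We have $\Phi_{s,\underline\lambda}\ge\tau_j/6$ on $T_1$.*

**Proof.** (a) Note that $\underline\lambda>1$. We show by induction on the level $l$ that $x_y=s_y$ for all switches $y\ne\alpha$. By Lemma 3.2 it suffices to check that $s_y\neq\pi_l$ implies $\sigma_y+\eta_y\le\underline\lambda$. For $y=z$ this is clear.

Let $1\le l\le j$. The preceding levels of $x$ agree with $s(r)$, so $s_y\ne\pi_l$ means $\rho_y\le r_l$. By (1),
$$\sigma_y+\eta_y=1+\sum_{1\le i<l}\tau_ir_i+\rho_y\tau_l+3\eta_y .$$
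If $\rho_y<r_l$, this is at most $\Lambda(r)-\frac58\tau_l\le\underline\lambda$. If $\rho_y=r_l$, then $l<j$ and $y$ is of type $a$, and it is at most $\Lambda(r)-\tau_j+\frac38\tau_D\le\underline\lambda$.

For $l=j+1$, the case $s_y\ne\pi_l$ occurs only if $\alpha$ is of type $c$. Then $\pi_l\in\{0,-s_y\}$ and $3e_j=r_j-1$, so that
$$\sigma_y+\eta_y\le\Lambda(r)-\tau_j+(q+1)\tau_{j+1}\le\underline\lambda.$$
For $l>j+1$ we have $s_y=\pi_l$. Finally, Lemma 3.2 gives $x_\alpha\in\{s_\alpha,0\}$ if $s_\alpha\ne0$, and $x_\alpha=\pi_j$ otherwise.

(b) Let $x$ be a minimizer. If $x=s(r)$, its value is $\tau_j/2$. Otherwise (a) gives $\sum_i\mu_is_ix_i=1-\mu_\alpha$, and we claim that $E(x)\ge\Lambda(r)-\tau_j$. This is clear for $x=s(r')$. If $x_\alpha=0$, then restoring the value $s_\alpha$ raises $E$ by at most $\mu_\alpha(\sigma_\alpha+\eta_\alpha)<\tau_j$. Correcting the sensors afterwards does not raise $E$ and produces $s(r)$. Hence
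$$\Phi_{s,\underline\lambda}(x)\ge-\tau_j/2+\underline\lambda\mu_\alpha\ge\tau_j/6.\qquad∎$$

### 3.3 Initialization with the spectral cut

Subdividing an edge preserves its capacity but reduces its conductance. We use this to prescribe the linear eigenvector without disturbing the counter.

Let $s^0=s(r^0)$, which has no zero entry. For every site $y\ne o$ we collect all terms $|y+s^0_yo|$ of $E$ into one term of weight $w_y\geq\delta/2$. We replace it by
$$w_y\big(|y-y_1|+|y_1-y_2|+|y_2-y_3|+|y_3+s_y^0o|\big),$$
with three new sites $y_1,y_2,y_3$. We then distribute an additional mass $\epsilon$ equally over the sensors and the new sites. Denote the resulting objects by $\tilde E,\tilde\mu,\tilde\Phi$.

The graph of Theorem 3.1 is the graph of $(\tilde E,\tilde\mu)$. It is connected and has $20+16D(4m-1)\le66mD$ vertices. We can take an integer $M=O(mD/\epsilon)$, and the weights have a common denominator of size $O(mD/\epsilon)$. Rescaling gives the stated bit length.

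Minimizing $\tilde E$ over the new sites returns $E$. For $0\le\lambda\le1.1$ the additional mass changes the objective at a pattern by at most $1.1\epsilon$. Thus a minimizing pattern of $\tilde\Phi_{s,\lambda}$ with $x_o=1$ restricts to a near-minimizer of $\Phi_{s,\lambda}$. Moreover, for such $\lambda$ and $s_o=1$,
$$\tilde\Phi_{s,\lambda}(x)>0\qquad\text{for every pattern }x\ne0\text{ with }x_o\ne1. \tag{2}$$
For $x_o=-1$ this holds because the root carries more than half of the mass. For $x_o=0$, the terms (E1) and (E3) give $\tilde E(x)\ge\frac54\|x\|_\mu$. Also $\tilde E(x)\ge\delta/2$, since each site is joined to the root by a path of at least this weight. Therefore $\lambda\|x\|_{\tilde\mu}\le0.88\,\tilde E(x)+1.1\epsilon<\tilde E(x)$.

**Lemma 3.4.** *The spectral cut is unique. It separates the positive from the negative entries of an odd vector without zeros, whose sign pattern extends $s^0$. Its value is $\Lambda(r^0)/(1+\epsilon)$.*

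**Proof.** Vectors which change sign between the two copies of the graph have Rayleigh quotient at least $2$. The remaining eigenvectors can be chosen odd or even, where even means $f(i,\pm)=x_i$. Consider such an eigenvector with eigenvalue $\theta\le1$ and $\|x\|_\infty=1$. The following equations hold up to errors $O(1/K)$, uniformly in $m$ and $D$.

The eigenvalue equations at the new sites, divided by $w_y$, say that $x$ is linear along each path. So the path acts as one edge of weight $w_y/4$.

At an original site $y\ne o,z$, the mass and the terms other than (E1) have total weight $O(\delta^2)$. In the odd case the equation, divided by $\delta/2$, therefore reads
$$(x_y-s^0_yx_o)+\tfrac14(x_y+s_y^0x_o)=0,$$
that is $x_y=\frac35s_y^0x_o$. In the even case we get $x_y=x_o$.

The terms involving only $o$ and $z$ are $\frac1{12}|o|+\frac1{12}|z|+\frac16|z+o|$ and the subdivided term $\frac5{12}|z-o|$. Thus the equations at $o$ and $z$ are
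$$H\binom{x_o}{x_z}=\theta\binom{32x_o}{16x_z},\qquad H_{\rm odd}=\begin{pmatrix}21&3\\3&21\end{pmatrix},\quad H_{\rm even}=\begin{pmatrix}13&-13\\-13&13\end{pmatrix}.$$
The eigenvalues are $(63\mp3\sqrt{57})/64\approx0.63,\ 1.34$ in the odd case, and $0,\ 39/32$ in the even case. Hence, up to sign, $x$ is $O(1/K)$-close to the constant vector or to the odd vector $u$ given by
$$u_o=1,\qquad u_z=\tfrac12(7-\sqrt{57})\approx-0.275,\qquad u_y=\tfrac35s_y^0$$
and by linear interpolation along the paths.

Two orthogonal eigenvectors cannot both be close to the same one of these vectors. Moreover, $u$ has Rayleigh quotient below one. So the second eigenvalue is simple, and its eigenvector $x$ is odd and close to $u$.

On the paths $u$ takes the values $s_y^0\cdot(\frac15,-\frac15,-\frac35)$, and approximately $(0.04,0.36,0.68)$ for $y=z$. Thus $x$ has no zero entry, is monotone along each path, and has its largest modulus at $o$. By symmetry we need only consider thresholds $t\geq0$.

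For $t=0$ the pattern has energy $\Lambda_0:=\Lambda(r^0)$ and mass $1+\epsilon$. Any other pattern with $t<|x_z|$ has the same energy and smaller mass. For $t\ge|x_z|$ the pattern has $z=0$. Compare it with the pattern in which $z=-1$ instead, for which $\Phi_{s^0,\Lambda_0}\geq-\tau_1/2$ by Lemma 3.3(b). This gives
$$\Phi_{s^0,\Lambda_0}(x^{(t)})\ge-\tfrac12\tau_1+\tfrac13(\Lambda_0-\sigma_z)\ge2\tau_1>1.1\epsilon .$$
Hence its Cheeger cut exceeds $\Lambda_0$, and $t=0$ gives the unique optimal partition. ∎

**Proof of Theorem 3.1.** Both sides of the spectral cut have the same volume. So $\mathbf 1_C$ yields the same $\lambda^0<1.1$ and the same $v^0$ as the odd vector $\mathbf 1_C-\mathbf 1_{\overline C}$. Exchanging the sides only negates the run, so we may assume that the initial pattern extends $s^0$. By Lemma 3.1(a) and (2), each $s^{k+1}$ has $s^{k+1}_o=1$ and restricts to a near-minimizer of $\Phi_{s^k,\lambda^k}$.

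Suppose that $s^k$ is in state $r\ne0$. By Lemma 3.3(b) and (2), $\tilde\Phi_{s^k,\underline\lambda}$ is nonnegative on all patterns. By Lemma 3.1(b), both $\lambda^k$ and the Cheeger cuts of all thresholdings of $f^k$ are at least
$$\underline\lambda\ge1+\tau_D/2. \tag{3}$$
Lemma 3.3(a) now shows that the counter advances by at most one state. Consequently (3) holds for all $k\le m^D$.

It remains to bound the limit. If the counter reaches $r=0$, we regard $z$ as the active switch. By Lemma 3.2(a) all other switches then stay fixed, and once $z$ has left $-1$ it moves to $+1$ and stays there. In every state, a zero of the active switch lasts only one iteration. Hence the pattern on the original sites is eventually constant. It is either some $s(r)$, or the pattern $s^\infty$ obtained from $s(0)$ by setting $z=1$.

Call this final pattern $s$. For large $k$ the minimum of $\tilde\Phi_{s^k,\lambda^k}$ is at most $E(s)-\lambda^k+1.1\epsilon$, and it tends to zero. Therefore
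$$\lambda^*\le E(s)+1.1\epsilon.$$
If $s=s(r)$, the active switch has threshold $\sigma_\alpha=\Lambda(r)+2\eta_\alpha$. Then $\lambda^k\le\sigma_\alpha-\eta_\alpha$ for large $k$, and by Lemma 3.2(b) the switch moves, a contradiction. So $s=s^\infty$ and $E(s)=1-\tau_0=\frac12$. We obtain $2\lambda^*\le1+2.2\epsilon<1+\tau_D/2$, which together with (3) proves the theorem. ∎

### 3.4 A matching upper bound for symmetric runs

We do not know whether the IPM can need exponentially many iterations in the bit length. For runs with the above symmetry, the number of changes of the partition in our construction is optimal up to the constant in the exponent.

**Proposition 3.1.** *Consider a graph with integer weights of total bit length $L$ and an involutive automorphism which maps $v^0$ to $-v^0$. In Algorithm 1 with the Euclidean norm, the set $P_k=\{g^k>0\}$ changes at most $L^{O(\log L)}$ times.*

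**Proof.** As in Lemma 3.1, zero is a median of every $g^k$, and $v^k$ equals $d$ on $P_k$, $-d$ on its mirror image and zero elsewhere. The same subgradient argument shows that $P_{k+1}$ minimizes $\operatorname{cut}(B)-\lambda^k\langle v^k,\mathbf 1_B\rangle$.

Let $N(\Delta)$ be the largest number of changes in an interval $[k_0,k_1]$ with $\log(\lambda^{k_0}/\lambda^{k_1})\le\Delta$. Fix $k<k_1$ in such an interval, and put $Y_l=P_{k+1}\cap\dots\cap P_l$ and $X=P_{k+1}\setminus Y_{k_1}$. Submodularity and the minimality of $P_{l+1}$ give
$$\operatorname{cut}(Y_{l+1})-\operatorname{cut}(Y_l)\le\operatorname{cut}(P_{l+1})-\operatorname{cut}(P_{l+1}\cup Y_l)\le-\lambda^l\operatorname{vol}(Y_l\setminus Y_{l+1}).$$
Summing over $l$ and using the minimality of $P_{k+1}$, we get
$$\lambda^{k_1}\operatorname{vol}(X)\le\lambda^k\langle v^k,\mathbf 1_X\rangle\le\lambda^k\operatorname{vol}(X\cap P_k).$$
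Hence a vertex $i$ which enters at step $k$ and leaves later in the interval satisfies
$$d_i\le\operatorname{vol}(X\setminus P_k)\le\Delta\operatorname{vol}(X). \tag{4}$$
A vertex which never leaves after entering changes at most twice. In particular, $N(\Delta)\le2n$ for $\Delta<1/\operatorname{vol}(V)$.

Now let $1/\operatorname{vol}(V)\le\Delta\le1/(8n^3)$. By (4), the largest degree in $P_k$ cannot decrease once it has increased. So the interval splits into at most $2n$ pieces on which it has a constant value $\hat d$.

On such a piece, vertices with $d_i>n\Delta\hat d$ change at most twice. After splitting at these changes, the vertices which still change have volume at most $n^2\Delta\hat d$. We apply (4) and split once more. This leaves $O(n^3)$ pieces, on each of which $\|v^k-v^{k'}\|_1\le2n^3\Delta^2\hat d$.

Let $l+1$ be the last index of a piece and $s=\operatorname{sign}(g^{l+1})$. Then $R(s)\le\lambda^lS(s)$ and $S(s)\ge2\hat d$. For $k\le l$ in the piece, we test the inner problem with $s/\sqrt n$ and use $S(g^{k+1})\le\sqrt n\,\hat d$ to obtain
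$$\lambda^k-\lambda^{k+1}\ge\tfrac2n\big(\lambda^k-\lambda^l-n^3\Delta^2\lambda^k\big).$$
So after $O(nL)$ steps of the piece we have $\log(\lambda^k/\lambda^l)\le4n^3\Delta^2$, and
$$N(\Delta)\le O(n^3)\big(nL+N(4n^3\Delta^2)\big).$$
The recursion squares $4n^3\Delta\le\frac12$ and therefore has depth $O(\log L)$. Since $1/\operatorname{vol}(V)\le\lambda^k\le1$, the whole run splits into $O(n^3L)$ intervals with $\Delta\le1/(8n^3)$. As $n=O(L)$, the claim follows. ∎

## 4 Modification of the IPM with strongly polynomial runtime

We return to arbitrary graphs. Let $A$ be a nonempty proper subset of $V$. We say that $B\subseteq V$ *improves* $A$ if
$$\operatorname{cut}(B)<\operatorname{cut}(A)\left(1-\frac{\operatorname{vol}(A\setminus B)}{\operatorname{vol}(A)}-\frac{\operatorname{vol}(B\setminus A)}{\operatorname{vol}(\overline A)}\right). \tag{5}$$
This is the criterion of [1]. It is unchanged if both sets are complemented, and it implies $B\ne\emptyset,V$. As the right side is affine in $\mathbf 1_B$, one minimum $s$-$t$ cut computation finds an improving set or shows that there is none.

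**Lemma 4.1.** *Let $\operatorname{vol}(A)\le\operatorname{vol}(\overline A)$. Algorithm 1 terminates at $\mathbf 1_A$ if and only if no set improves $A$. In this case $\mathbf 1_A$ is an eigenvector with eigenvalue $\operatorname{NCC}(A)$.*

**Proof.** Let $\Psi(g)=R(g)-\lambda\langle g,v\rangle$ be the inner objective at $\mathbf 1_A$. Condition (5) says that $\Psi(\mathbf 1_B)<0$. Since $\langle v,\mathbf 1\rangle=0$, we have $\Psi(g)=\int\Psi(\mathbf 1_{\{g>t\}})\,dt$, which proves the equivalence. If $\Psi\ge0=\Psi(\mathbf 1_A)$, then $\lambda v\in\partial R(\mathbf 1_A)$, while $v\in\partial S(\mathbf 1_A)$. ∎

In Section 3 the IPM spends its time moving the same vertices back and forth. Algorithm 2 therefore declares a vertex *free* after four moves. From then on it is placed so as to minimize the cut, without regard to the balance. This can increase the Cheeger cut, but we show that the four earlier moves have already paid for the increase.

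> **Algorithm 2** (IPM with free vertices)
>
> **Input:** weight matrix $W$ and a nonempty proper subset $C\subset V$.
>
> **Initialization:** set $A=C$ and start a phase. To *start a phase* means to set $\Gamma=\operatorname{cut}(A)$, $Q=\emptyset$ and $t_i=0$ for all $i$.
>
> **While** some $B$ improves $A$:
> 1. If $\operatorname{cut}(B)<\Gamma/2$, set $A=B$ and start a new phase.
> 2. Otherwise increase $t_i$ by one for all $i\in(A\triangle B)\setminus Q$, set $Q=\{i\mid t_i=4\}$, and then set $A=\arg\min\{\operatorname{cut}(X)\mid X\setminus Q=B\setminus Q\}$.
>
> **Output:** the set $A^*\in\{A,\overline A\}$ of smaller volume.

**Theorem 4.1.** *For arbitrary weights and any choice of the improving sets, Algorithm 2 stops after fewer than $8n^2$ minimum $s$-$t$ cut computations. The vector $\mathbf 1_{A^*}$ is a nonconstant eigenvector of the normalized 1-Laplacian at which Algorithm 1 terminates. Its eigenvalue satisfies $\operatorname{NCC}(A^*)\le\operatorname{NCC}(C)$.*

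The next lemma accounts for the cost of the free vertices.

**Lemma 4.2.** *If a phase starts at $A_0$, then every later set $A$ of the phase, including the one which starts the next phase, is nonempty and proper and satisfies*
$$\frac{\operatorname{cut}(A)}{\operatorname{vol}(A)}\le\frac{\operatorname{cut}(A_0)}{\operatorname{vol}(A_0)},\qquad\frac{\operatorname{cut}(A)}{\operatorname{vol}(\overline A)}\le\frac{\operatorname{cut}(A_0)}{\operatorname{vol}(\overline{A_0})}.$$

**Proof.** We use induction over the passes of the loop. The algorithm commutes with complementation, so it suffices to show in each pass that the new set is nonempty and satisfies the first inequality.

If $B$ improves $A$, then for every $Q\subseteq V$,
$$\frac{\operatorname{cut}(B)}{\operatorname{cut}(A)}<1-\frac{\operatorname{vol}(A\setminus(B\cup Q))}{\operatorname{vol}(A\cup Q)}=\frac{\operatorname{vol}((A\cap B)\cup Q)}{\operatorname{vol}(A\cup Q)},$$
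and hence
$$\frac{\operatorname{vol}(B\cup Q)}{\operatorname{cut}(B)}\ge\frac{\operatorname{vol}(A\cup Q)}{\operatorname{cut}(A)}+\frac{\operatorname{vol}(B\setminus(A\cup Q))}{\operatorname{cut}(B)}. \tag{6}$$
With $Q=\emptyset$ this settles step 1.

For step 2, put $\beta=\operatorname{vol}(A_0)/\Gamma$. Let $J$ be the sum of $\operatorname{vol}(B\setminus(A\cup Q))$ over the passes of the phase so far, with $A$ and $Q$ taken before their update. We claim that
$$\frac{\operatorname{vol}(A\cup Q)}{\operatorname{cut}(A)}\ge\beta+\frac J\Gamma. \tag{7}$$
This holds at the start of the phase. The cut never increases, so $\operatorname{cut}(B)\le\Gamma$. By (6), inequality (7) then holds for $B$ and the updated $J$. It remains true when $Q$ is enlarged. It also holds for the new set $A$, because $A\cup Q=B\cup Q$ and $\operatorname{cut}(A)\le\operatorname{cut}(B)$.

A vertex outside $Q$ changes sides only when its counter increases. So every vertex of $Q$ has entered twice and left twice, which gives $J\ge2\operatorname{vol}(Q)$. In step 2 we have $\operatorname{cut}(B)\ge\Gamma/2$, and thus (7) for $B$ yields
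$$\operatorname{vol}(B\setminus Q)\ge\operatorname{cut}(B)\Big(\beta+\frac{2\operatorname{vol}(Q)}\Gamma\Big)-\operatorname{vol}(Q)\ge\beta\operatorname{cut}(B)>0.$$
The new set $A$ contains $B\setminus Q$. It is therefore nonempty and satisfies $\operatorname{vol}(A)\ge\beta\operatorname{cut}(A)$. ∎

**Proof of Theorem 4.1.** At the beginning of each pass, $A$ has the smallest cut among all sets which agree with it outside $Q$. An improving set has a strictly smaller cut, so it differs from $A$ outside $Q$. Hence every execution of step 2 increases a counter, and a phase contains at most $4n$ of them.

To count the phases we use that a geometric sequence of cuts is short, an idea familiar from the discrete Newton method, see [6]. Let $A_1,\dots,A_N$ be the sets which start the phases. Then $\operatorname{cut}(A_j)>\sum_{l>j}\operatorname{cut}(A_l)$, so $A_j$ separates the ends of an edge which no later $A_l$ separates. Thus each of $A_N,A_{N-1},\dots,A_1$ in turn strictly refines the partition of $V$ generated by the previous ones, and $N\le n-1$.

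Step 2 needs one minimum cut in addition to the search for $B$. In total we use at most $(n-1)(8n+1)<8n^2$ minimum cuts. Lemma 4.2 gives $\operatorname{NCC}(A^*)\le\operatorname{NCC}(C)$, and Lemma 4.1 gives the remaining claims. ∎

**Practical implementation.** Algorithm 2 can reuse any solver for the inner problem of the IPM. By the proof of Lemma 4.1, every vector with negative inner objective has a level set which improves $A$. So only the last inner problem has to be solved exactly. The additional minimum cut in step 2 involves only the free vertices and two terminals. Finally, this section never uses that the $d_i$ are the degrees. Theorem 4.1 therefore holds for arbitrary positive vertex weights, and in particular for the ratio Cheeger cut.

## References

[1] R. Andersen and K. Lang. An algorithm for improving graph partitions. In *SODA*, 2008.

[2] X. Bresson, T. Laurent, D. Uminsky and J. von Brecht. Convergence and energy landscape for Cheeger cut clustering. In *NIPS*, 2012.

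[3] A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *Int. J. Comput. Vis.*, 84, 2009.

[4] K. C. Chang, S. Shao and D. Zhang. The 1-Laplacian Cheeger cut: theory and algorithms. arXiv:1603.01687.

[5] K. Fountoulakis, M. Liu, D. F. Gleich and M. W. Mahoney. Flow-based algorithms for improving clusters: a unifying framework, software, and performance. arXiv:2004.09608.

[6] M. X. Goemans, S. Gupta and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *IPCO*, 2017.

[7] M. Hein and T. Bühler. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. In *NIPS*, 2010. arXiv:1012.0774.

[8] M. Hein and S. Setzer. Beyond spectral clustering: tight relaxations of balanced graph cuts. In *NIPS*, 2011.

[9] L. Jost, S. Setzer and M. Hein. Nonlinear eigenproblems in data analysis: balanced graph cuts and the RatioDCA-Prox. arXiv:1312.5192.

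[10] J. Laubmann, M. Friedrich and D. Tenbrinck. A dual-norm power method for nonlinear eigenproblems and an application to submodular set functions. arXiv:2612.11375.

[11] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 20, 1991.

[12] S. Shao and C. Yang. A simple inverse power method for balanced graph cut. arXiv:2405.18705.

[13] T. Zaslavsky. Signed graphs. *Discrete Appl. Math.*, 4, 1982.
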